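# Dimension Limits for the Bootstrap Estimation of the Quadratic Score of a Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bootstrap quadratic scoring ranks clustering methods by refitting them on resamples and scoring each fit on the original data. Coraggio and Coretto showed that it is consistent in fixed dimension. We determine how far this extends when the dimension $p=o(n)$ grows. We consider well-separated Gaussian scale-mixture clusters that the method recovers exactly, and polynomially many resamples. With Efron's bootstrap, the average score is consistent for the sample score of the true clustering when $p=o(n^{2/3})$. No data-independent weights with a bounded exponential moment improve this range over the whole class, even when tuned to $n$ and $p$. For Gaussian clusters of comparable volume and at least $n$ resamples, exactly one fixed law of such independent weights covers all $p=o(n)$, and it attains the optimal rate. We also give two methods for which, in a range of dimensions below $n^{3/4}$, Efron's version selects two clusters when there is one, and one when there are two.

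**Keywords:** cluster validation; weighted bootstrap; growing dimension; lower bounds; random matrices

**MSC:** 62H30; 62F40; 60B20

## 1. Introduction

A cluster analysis usually ends with a choice among several partitions. Coraggio and Coretto [1] proposed to make this choice with the quadratic discriminant score, estimated through Efron's bootstrap [3]. In [2] they studied the asymptotics of this estimator in fixed dimension $p$. However, each cluster is described by about $p^2/2$ parameters. It is therefore natural to ask how large $p$ can be, and whether another resampling scheme would allow a larger one.

The answer depends on a particular feature of the procedure: clusters are fitted on a resample but scored on the original sample. In fixed dimension, the loss caused by refitting cancels the optimism of the in-sample fit to first order. This fact underlies the bootstrap information criteria of Cavanaugh and Shumway [4] and Shibata [5]. When $p$ grows, the terms left after this cancellation decide consistency.

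The closest high-dimensional work is that of El Karoui [6] and El Karoui and Purdom [7]; see also [8]. They describe failures of the bootstrap when $p/n$ has a positive limit. We borrow from them the idea that bootstrap weights act like the radial variables of an elliptical model, and the resulting fixed-point equation. In [7], weights are tuned numerically to each value of $p/n$ to correct a regression variance, and the authors observe that such corrections depend on the data model. For Gaussian data, log-determinants and smooth covariance functionals can also be debiased by parametric methods [9,10]. These works do not give the threshold for the quadratic score, or a lower bound valid across weighting schemes.

We obtain three results, for $p=o(n)$ and polynomially many resamples.

1. For well-separated, exactly recovered Gaussian scale-mixture clusters, Efron's bootstrap is consistent when $p=o(n^{2/3})$. No data-independent weights with a bounded exponential moment extend this range over the whole class.
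2. For Gaussian clusters of comparable volume the barrier can be removed. With at least $n$ resamples, we find the threshold of every fixed law of such independent weights. We construct the only one that covers all $p=o(n)$.
3. The errors change the selected partition. We give a pair of methods for which, at $p=\lfloor n^{0.7}\rfloor$, the criteria of [1,2] split a single Gaussian and merge two Gaussians at distance $2n$.

Section 2 describes the scores and the resampling schemes. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. All proofs are in Appendix A.

## 2. Scoring Partitions with Reweighted Samples

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. A clustering $\theta$ consists of triplets $\theta_k=(\pi_k,\mu_k,\Sigma_k)$, $k=1,\dots,K$. Put

$$\mathrm{qs}(x,\theta_k)=\log\pi_k-\tfrac12\log\det\Sigma_k-\tfrac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k).$$

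The *hard score* of $x$ is $\max_k\mathrm{qs}(x,\theta_k)$. The *smooth score* averages the $\mathrm{qs}(x,\theta_k)$ with weights proportional to $e^{\mathrm{qs}(x,\theta_k)}$. If $g_k=\max_j\mathrm{qs}(x,\theta_j)-\mathrm{qs}(x,\theta_k)$, then

$$0\le \text{hard score}-\text{smooth score}\le\sum_k g_ke^{-g_k}\le K/e. \tag{1}$$

We write $s(x,\theta)$ for either score; every result holds for both. Set $S_n(\theta)=n^{-1}\sum_i s(X_i,\theta)$ and $S(\theta)=\mathbb E\,s(X,\theta)$.

### Resampling Schemes

**Algorithm 1** (weighted bootstrap scoring). Fix $\alpha\in(0,1)$. For $b=1,\dots,B$:

1. Take weights $w^{(b)}\in[0,\infty)^n$, independent of the data, and cluster the points of positive weight.
2. Let $\hat\theta^{(b)}$ collect the weighted proportions, means and covariance matrices of the groups, with total weights as divisors.
3. Compute $S_n^{(b)}=S_n(\hat\theta^{(b)})$.

Return the mean $\widetilde W_n$ and the empirical $\alpha/2$-quantile $\widetilde L_n$ of the $S_n^{(b)}$.

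In [2] the quantile is written after centring and scaling. We keep it on the scale of the score, where it is a lower limit that can be compared across methods.

Fix an arbitrarily large constant $M\ge2$, and assume throughout that $B\le n^M$. Let $\mathcal W$ be the set of laws $\omega$ on $[0,\infty)$ with mean one and $\int e^{w/M}d\omega\le M$. Each of the following schemes attaches a law $\omega_b\in\mathcal W$ to replicate $b$.

- **(R1)** The weights are the multinomial counts of Efron's bootstrap, and $\omega_b$ is Poisson(1). This is the scheme of [1,2].
- **(R2)** All weights are i.i.d. with law $\omega_b=\omega\in\mathcal W$, which may depend on $n$ and $p$. Exponential weights give the Bayesian bootstrap [11].
- **(R3)** The $w^{(b)}$ are arbitrary deterministic vectors whose empirical laws $\omega_b$ belong to $\mathcal W$. These laws may depend on $n$, $p$ and $b$.

Other random schemes, such as subsampling a fixed fraction of the data, reduce to (R3) by conditioning on the weights.

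## 3. Theoretical Analysis

Throughout, $n\to\infty$ and $p=o(n)$. The number $K$ and the proportions $\pi_k>0$ are fixed. We use the following assumptions.

- **(D1)** $X_i=\mu_{\ell_i}+\sqrt{r_i}\,\Sigma_{\ell_i}^{1/2}Z_i$, where $\ell_i,r_i,Z_i$ are independent, $P(\ell_i=k)=\pi_k$, and $Z_i\sim N(0,I_p)$. The law $\rho$ of $r_i$ has mean one and support in $[1/M,M]$.
- **(D2)** The eigenvalues of the $\Sigma_k$ lie in $[1/M,M]$, and $\|\mu_j-\mu_k\|^2\ge p(\log n)^3$ for $j\ne k$.
- **(D3)** With probability tending to one, the method returns the true groups in all $B$ replicates.

The clusters in (D1) are elliptical and have moments of all orders. They are Gaussian when $\rho=\delta_1$. Under (D1) and (D2), single linkage with $K$ groups satisfies (D3), since the largest within-group distance is $O_P(\sqrt{p\log n})$. We write $\theta_0$ for the true triplets and $n_k$ for the group sizes.

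**Remark 1.** Our basic target is $S_n(\theta_0)$, the quantity covered by the confidence interval in [2, Section 3.3]. For non-Gaussian $\rho$ it differs from $S(\theta_0)$ by a sampling error of order $p/\sqrt n$, which is unrelated to resampling. For Gaussian clusters we also treat $S(\theta_0)$.

### 3.1. A Barrier for All Weighting Schemes

Let $w\sim\omega$ and $r\sim\rho$ be independent, with moments $v_j=\mathbb Ew^j$ and $\rho_j=\mathbb Er^j$. For $0\le\gamma<P(w>0)$, let $m=m(\gamma)>0$ be the unique solution of

$$\mathbb E\,\frac{wrm}{1+\gamma wrm}=1. \tag{2}$$

Define the bias function

$$\Psi_{\omega,\rho}(\gamma)=\mathbb E\,\frac{rm}{1+\gamma wrm}-1-\frac1\gamma\int_0^\gamma\log m(t)\,dt. \tag{3}$$

**Proposition 1** (expansion). *Under (D1)–(D3) and any of (R1)–(R3),*

$$S_n^{(b)}-S_n(\theta_0)=-\beta_b+e_b,\qquad \beta_b=\frac p2\sum_{k=1}^K\frac{n_k}{n}\,\Psi_{\omega_b,\rho}\Big(\frac p{n_k}\Big), \tag{4}$$

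*where $B^{-1}\sum_b|e_b|=O_P(\sqrt{p/n}+p^2/n^{3/2})$. Under (R2) with $\rho=\delta_1$, we also have*

$$B^{-1}\sum_be_b=O_P\big(\sqrt{p/n}+p^2/(n^{3/2}\sqrt B)\big).$$

*Uniformly in $\omega\in\mathcal W$ and $\rho$, $\Psi_{\omega,\rho}(\gamma)=c_1\gamma+c_2\gamma^2+O(\gamma^3)$ as $\gamma\downarrow0$, with*

$$c_1=\tfrac12(v_2-2)\rho_2,\qquad c_2=v_2\big(\tfrac32v_2-2\big)\rho_2^2+\big(v_2-\tfrac23v_3\big)\rho_3. \tag{5}$$

Poisson weights have $v_2=2$, so they cancel $c_1$ for every $\rho$. But $v_2=2$ forces a term $2\rho_2^2$ into $c_2$, and no choice of $v_3$ cancels it for every $\rho$. Three radial laws suffice to exploit this. Let

$$\mathcal R=\big\{\delta_1,\ \tfrac12\delta_{1/2}+\tfrac12\delta_{3/2},\ \tfrac45\delta_{3/4}+\tfrac15\delta_2\big\}.$$

**Proposition 2** (the exponent 2/3 is optimal). *Assume (D1)–(D3).*

*(i) Under (R1),*

$$\widetilde W_n-S_n(\theta_0)=-\Big(\rho_2^2-\tfrac23\rho_3+o_P(1)\Big)\frac{p^3}{n^2}\sum_k\frac1{\pi_k}+O_P\big(\sqrt{p/n}\big),$$

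*and the same holds for $\widetilde L_n$. Thus $p=o(n^{2/3})$ is sufficient for consistency. For Gaussian clusters it is also necessary.*

*(ii) Suppose $\liminf p/n^{2/3}>0$, and take any scheme (R1)–(R3). There are $c>0$ and a choice of $\rho\in\mathcal R$ for each $n$ such that*

$$P\big\{|\widetilde W_n-S_n(\theta_0)|\ge c\,p^3/n^2\big\}\to1.$$

### 3.2. The Optimal Weights for Gaussian Clusters

For Gaussian clusters, each further coefficient of $\Psi$ can be cancelled formally by prescribing one more moment of the weights. The difficulty is to show that the resulting infinite sequence consists of the moments of a probability law on $[0,\infty)$.

**Proposition 3** (an exactly unbiased law). *There is a law $\omega^\star$ with mean one, concentrated on a bounded interval $(0,L]$, such that*

$$\Psi_{\omega^\star,\delta_1}(\gamma)=0\quad\text{for all }\gamma\in(0,1).$$

*Its transform $g(u)=\int w(1+uw)^{-1}d\omega^\star(w)$ solves*

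$$(g+ug')(1+u-\log g)=1-ug,\qquad g(0)=1, \tag{6}$$

*and its first moments are $v_2^\star=2$, $v_3^\star=6$, $v_4^\star=200/9$.*

*For any other $\omega\in\mathcal W$ there is a smallest $j\ge1$ with $v_{j+1}\ne v_{j+1}^\star$, and*

$$\Psi_{\omega,\delta_1}(\gamma)=d\,\gamma^j+O(\gamma^{j+1}),\qquad d=(-1)^{j+1}\frac j{j+1}\,(v_{j+1}-v^\star_{j+1}). \tag{7}$$

From now on $M$ is large enough that $\omega^\star\in\mathcal W$.

**Proposition 4** (thresholds for Gaussian clusters). *Assume (D1)–(D3), with $\rho=\delta_1$ and all ratios $\det\Sigma_k/\det\Sigma_l$ at most $M$. Use (R2) with a fixed law $\omega$ and $B\ge n$.*

*(i) If $\omega\ne\omega^\star$, with $j$ and $d$ as in (7), then*

$$\widetilde W_n-S(\theta_0)=-\Big(\frac d2+o_P(1)\Big)\frac{p^{j+1}}{n^j}\sum_k\pi_k^{1-j}+O_P\big(\sqrt{p/n}\big).$$

*Hence $\widetilde W_n$ is consistent if and only if $p=o(n^{j/(j+1)})$.*

*(ii) If $\omega=\omega^\star$, then $\widetilde W_n-S(\theta_0)=O_P(\sqrt{p/n})$ for every $p=o(n)$.*

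The thresholds for Gaussian clusters are therefore as follows.

| Weights | $(v_2,v_3,v_4)$ | Range of consistency |
|---|---|---|
| Constant (no resampling) | $(1,1,1)$ | $p=o(n^{1/2})$ |
| Efron or Poisson | $(2,5,15)$ | $p=o(n^{2/3})$ |
| Bayesian bootstrap | $(2,6,24)$ | $p=o(n^{3/4})$ |
| $\omega^\star$ | $(2,6,200/9)$ | $p=o(n)$ |

**Remark 2.** No estimator improves the rate in (ii), by the two-point argument of [9]. For $K=1$, samples from $N(0,(1+(np)^{-1/2})I_p)$ and $N(0,I_p)$ have Kullback–Leibler divergence at most $1/4$. Their population scores differ by an amount of order $\sqrt{p/n}$.

### 3.3. Consequences for Cluster Selection

A bias shared by all candidates would be harmless. Here the bias depends on the number of clusters. To see the effect, let $p\ge2$ and

$$X_i=(\varepsilon_i\Delta,0,\dots,0)^\top+\sqrt{r_i}\,Z_i,$$

where the $\varepsilon_i$ are independent fair signs and $r_i,Z_i$ are as in (D1). *Method 1* returns one cluster. *Method 2* splits the points by the sign of their first coordinate.

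When $\Delta\ge n$ there are two distant clusters, and Method 2 has the larger population score. When $\Delta=0$ there is one cluster, and Method 1 has the larger population score. Indeed, the gain from splitting is then at most $-\log2-\frac12\log(1-2/\pi)<0$.

**Proposition 5** (selection errors). *Each conclusion below holds with probability tending to one. In (i) and (ii), $\rho=\delta_1$, the scheme is (R1), and methods are ranked by either $\widetilde W_n$ or $\widetilde L_n$.*

*(i) Let $\Delta=n^\kappa$ with fixed $\kappa\ge1$. Method 2 is selected if $\limsup p^3/(n^2\log n)<\kappa$. Method 1 is selected if $\liminf p^3/(n^2\log n)>\kappa$.*

*(ii) Let $\Delta=0$. If $p/\sqrt n\to\infty$ and $p=o(n^{3/4})$, then Method 2 is selected.*

*(iii) Let $p^3/(n^2\log n)\to\infty$, and take any scheme (R1)–(R3). For some choice of $\rho\in\mathcal R$ and $\Delta\in\{0,n\}$ for each $n$, ranking by $\widetilde W_n$ selects the wrong number of clusters.*

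At $p=\lfloor n^{0.7}\rfloor$, the errors in (i) and (ii) both occur.

## 4. Discussion

The conditions that [2] identifies as hard to verify concern the stability of the clustering method. The barrier in Proposition 2 has a different source. It occurs when the partition is recovered exactly, and it comes from estimating the scatter matrices. More separation or more resamples, within a polynomial budget, do not remove it.

The two selection errors also have different causes. Merging is driven by the bias $p^3/n^2$. Splitting is driven by the points left out of a resample. Each of them receives the better of two noisy scores, which gains at least a constant times $p/\sqrt n$. Thus the positive part of Proposition 2 does not protect a comparison with methods that cut through a cluster.

The law $\omega^\star$ does not depend on $n$, $p$ or the clusters. Its moments follow recursively from (6). A $q$-point Gaussian quadrature rule for it matches $2q-1$ moments, so Proposition 4 gives a finitely supported weight law that is consistent for $p=o(n^{1-1/(2q)})$.

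The results have limits. The lower bounds do not cover data-dependent weights, heavy-tailed weights, or signed combinations of replicates. Proposition 4 concerns the mean; under $\omega^\star$, Proposition 1 gives consistency of $\widetilde L_n$ only for $p=o(n^{3/4})$. We do not claim that $\omega^\star$ gives consistent selection among arbitrary methods. Finally, our targets are scores of the limiting clustering, rather than the expected score of a finite-sample fit.

## 5. Conclusions

For well-separated, exactly recovered Gaussian scale-mixture clusters, the consistency of bootstrap quadratic scoring extends to $p=o(n^{2/3})$. None of the schemes (R1)–(R3) goes further over this class, so Efron's bootstrap has the optimal exponent. For Gaussian clusters of comparable volume, one weight law reaches the full range $p=o(n)$. Beyond $(n^2\log n)^{1/3}$, the average score of every scheme considered can select the wrong number of clusters.

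## Appendix A. Proofs

Constants $c,C>0$ do not depend on $n$, $p$ or $b$, and may change between lines. "With high probability" means with probability at least $1-n^{-M-1}$ for large $n$. Such events hold simultaneously for all $b$ with probability tending to one. A bar denotes an average, and $\|\cdot\|$ is the Euclidean or operator norm.

**Lemma A1.** *Let $Z_1,\dots,Z_N$ be i.i.d. $N(0,I_p)$. Let $a_i\ge0$ and $r_i\in[0,M]$ be deterministic, with $\bar a\ge1/C_0$ and $\overline{a^2}\le C_0$. Put*

$$A=\sum_i a_iZ_iZ_i^\top,\qquad R=\sum_i r_iZ_iZ_i^\top,\qquad\gamma=p/N.$$

*Let $m$ solve $G(m)=1$, where $G(x)=N^{-1}\sum_i a_ix/(1+\gamma a_ix)$, and set*

$$\Phi=\frac1N\sum_i\Big[\frac{r_im}{1+\gamma a_im}+\frac{\log(1+\gamma a_im)}\gamma\Big]-\log m-1.$$

*For $N$ large and $\gamma$ small, depending only on $C_0$ and $M$, we have $P\{\lambda_{\min}(A)<cN\}\le e^{-cN}$ and*

$$\mathbb E\big|\log\det(A/N)+\operatorname{tr}(A^{-1}R)-p\Phi\big|\le C\sqrt\gamma.$$

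**Proof.** *Inverse moments.* By the Paley–Zygmund and Markov inequalities, at least $cN$ of the $a_i$ lie in $[c,1/c]$. So $A$ and $A_{(i)}=A-a_iZ_iZ_i^\top$ each dominate a matrix $cH^\top H$, where $H$ is standard Gaussian of size $N'\times p$ and $N'\ge cN-1$. For $N'\ge p+4$ and $t\ge1$, [13, Proposition 10.4] states that the pseudoinverse satisfies

$$P\Big\{\|H^\dagger\|\ge \frac{e\sqrt{N'}}{N'-p+1}\,t\Big\}\le t^{-(N'-p+1)}.$$

This gives the eigenvalue bound. It also bounds any fixed moment of $\|NA^{-1}\|$ and $\|NA_{(i)}^{-1}\|$ for large $N$. The moments of $\|R\|/N$ are bounded as well. The same count of the $a_i$ shows that $m\in[c,C]$, and that $G'$ is bounded below on every fixed bounded interval.

*Variances.* The gradients in $Z_i$ of $\log\det A$, $\operatorname{tr}(A^{-1}R)$ and $\operatorname{tr}A^{-1}$ are

$$2a_iA^{-1}Z_i,\qquad 2r_iA^{-1}Z_i-2a_iA^{-1}RA^{-1}Z_i,\qquad -2a_iA^{-2}Z_i.$$

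Apply the Gaussian Poincaré inequality and Hölder's inequality, first with $A+\epsilon I$ and then letting $\epsilon\downarrow0$. The three variances are at most $C\gamma$, $C\gamma$ and $Cp/N^3$. The last bound also holds for $A_{(i)}$. It remains to compute the means up to $O(\gamma)$.

*The trace.* Put $u=\mathbb E\operatorname{tr}A^{-1}\le C\gamma$, $q_i=Z_i^\top A_{(i)}^{-1}Z_i$ and $f_i(q)=q/(1+a_iq)$. The Sherman–Morrison formula gives $Z_i^\top A^{-1}Z_i=f_i(q_i)$ and

$$0\le\mathbb Eq_i-u\le a_i\,\mathbb E\operatorname{tr}A_{(i)}^{-2}\le Ca_i\gamma/N.$$

Also, $\operatorname{Var}q_i=2\,\mathbb E\operatorname{tr}A_{(i)}^{-2}+\operatorname{Var}\operatorname{tr}A_{(i)}^{-1}\le C\gamma/N$. Since $|f_i'|\le1$ and $|f_i''|\le2a_i$, it follows that

$$\mathbb Ef_i(q_i)=f_i(u)+O(a_i\gamma/N).$$

Now $\sum_ia_if_i(q_i)=\operatorname{tr}(A^{-1}A)=p$. Taking expectations gives $G(u/\gamma)=1+O(1/N)$, so $u=\gamma m+O(\gamma/N)$. Therefore

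$$\mathbb E\,Z_i^\top A^{-1}Z_i=\frac{\gamma m}{1+\gamma a_im}+O\big((1+a_i)\gamma/N\big). \tag{A1}$$

Multiplying by $r_i$ and summing gives the trace part of $p\Phi$, with error $O(\gamma)$.

*The determinant.* Let $J=\sum_i\log(1+\gamma a_im)-p\log m-p$. Its partial derivative in $m$ vanishes because $G(m)=1$. Replace $a_i$ by $1-t+ta_i$, $t\in[0,1]$, which preserves the hypotheses uniformly. Along this path,

$$\frac d{dt}\log\det A=\sum_i(a_i-1)Z_i^\top A^{-1}Z_i.$$

By (A1), the $t$-derivative of $\mathbb E\log\det(A/N)-J$ is $O(\gamma)$. At $t=0$ we have $m=1/(1-\gamma)$ and $J=N\int_0^\gamma\log(1-x)\,dx$. Bartlett's decomposition gives, at that endpoint,

$$\mathbb E\log\det(A/N)=\sum_{j=0}^{p-1}\mathbb E\log(\chi^2_{N-j}/N)=J+O(\gamma).$$

Integration over $t$ completes the proof. □

Now compute $\hat\theta^{(b)}$ from the true labels, and define the *labelled scores*

$$T^{(b)}=\frac1n\sum_i\mathrm{qs}(X_i,\hat\theta^{(b)}_{\ell_i}),\qquad T_0=\frac1n\sum_i\mathrm{qs}(X_i,\theta_{0,\ell_i}).$$

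**Lemma A2.** *Under (D1) and any of (R1)–(R3), expansion (4) and its two error bounds hold for $T^{(b)}-T_0$. No separation is needed.*

**Proof.** Condition on the group sizes, which we may assume satisfy $n_k\ge n\pi_k/2$. Fix $b$ and a group of size $N=n_k$, and put $\gamma=p/N$. Let $Q$ be the empirical law of $(w_i,r_i)$ in this group, and let $P_0=\omega_b\otimes\rho$. We write $Qf=\int f\,dQ$.

*Step 1: the weights.* With high probability,

$$Qw\in[1/2,2],\qquad Qw^2\le C,\qquad\max_iw_i\le C\log n. \tag{A2}$$

Under (R2), truncate at $C\log n$ and use Hoeffding's inequality. Under (R3), the last two bounds are deterministic, and the first follows from Hoeffding's inequality for sampling without replacement. Under (R1), the weights are i.i.d. Poisson variables conditioned on an event of probability at least $c/\sqrt n$, so the bounds for (R2) transfer.

We also have

$$\mathbb E\big[((Q-P_0)f)^2\big]\le C/n\qquad\text{whenever }|f(w,r)|\le(1+w)^2. \tag{A3}$$

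Under (R2) and (R3), this is the usual variance bound for sampling with or without replacement. Under (R1), two multinomial counts with sum $s$ have density

$$e^2(1-2/n)^n\prod_{j=0}^{s-1}\frac{1-j/n}{1-2/n}$$

relative to two independent Poisson counts. This density is bounded, and equals $1+O((1+s)^2/n)$ for $s\le\sqrt n$. By boundedness, the last estimate holds for all $s$. After centring $f$ under $P_0$, each cross term in the square is thus $O(1/n)$ and each diagonal term is $O(1)$. This proves (A3).

*Step 2: reduction to Lemma A1.* Work on (A2). With sums taken over the group, put

$$\tilde w_i=\frac{w_i}{Qw},\qquad a_i=\tilde w_ir_i,\qquad Y_i=\sqrt{r_i}Z_i,\qquad\nu=\frac1N\sum_i\tilde w_iY_i,\qquad V=\frac AN.$$

Then $\hat\mu_k=\mu_k+\Sigma_k^{1/2}\nu$ and $\hat\Sigma_k=\Sigma_k^{1/2}(V-\nu\nu^\top)\Sigma_k^{1/2}$. The group average of $-2[\mathrm{qs}(X_i,\hat\theta_k)-\mathrm{qs}(X_i,\theta_{0,k})]$ is

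$$-2\log\frac{\hat\pi_k}{\pi_k}+\log\det(V-\nu\nu^\top)+\frac1N\sum_i(Y_i-\nu)^\top(V-\nu\nu^\top)^{-1}(Y_i-\nu)-\frac{\operatorname{tr}R}N. \tag{A4}$$

Given the labels, weights and radial variables, $\nu$ and $\bar Y$ are centred Gaussian vectors with covariance at most $CI_p/N$. With high probability their norms are $o(1)$, $\lambda_{\min}(V)\ge c$, and $\|R\|\le CN$. On this event, the rank-one formulas for determinants and inverses show that setting $\nu=0$ in (A4) changes it by $O(\|\nu\|^2+\|\bar Y\|^2)$. This bound has conditional mean $O(\gamma)$.

Furthermore, $\operatorname{tr}R/N$ has conditional mean $p\,Qr$ and variance $O(\gamma)$. By (A3), the term $\log(\hat\pi_k/\pi_k)$ has mean absolute value $O(n^{-1/2}+|n_k/n-\pi_k|)$ on the event that (A2) holds in every group. Here $n_k/n-\pi_k=O_P(n^{-1/2})$.

Lemma A1 now shows that (A4) equals $p(\Phi-Qr)$, up to errors whose absolute average over $b$ is $O_P(\sqrt{p/n})$.

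*Step 3: linearization in $Q$.* For $x>0$, define

$$\phi_1=\frac{wrx}{1+\gamma wrx},\qquad\phi_2=\frac{rx}{1+\gamma wrx},\qquad\phi_3=\frac{\log(1+\gamma wrx)}\gamma.$$

Let $x_Q$ solve $Q\phi_1=1$. The solution in Lemma A1 is $x_QQw$, so

$$\Phi-Qr=F(Q):=(Qw)\,Q\phi_2+Q\phi_3-Qr-\log(x_QQw)-1,$$

with the $\phi_j$ evaluated at $x_Q$. For the solution of (2), differentiation gives

$$\mathbb E\log(1+\gamma wrm)-\gamma\log m-\gamma=-\int_0^\gamma\log m(t)\,dt.$$

Hence $F(P_0)=\Psi_{\omega_b,\rho}(\gamma)$.

Let $\delta$ be the largest value of $|(Q-P_0)f|$ over $f\in\{w,r,\phi_j,\partial_x\phi_j\}$, evaluated at $x_{P_0}$. Both roots lie in a fixed interval $[c,C]$. On that interval, $Q\partial_x\phi_1\ge c$ and $|\partial_x^l\phi_j|\le C(1+w)^2$ for $l\le2$. It follows first that $|x_Q-x_{P_0}|\le C\delta$, and then by Taylor's formula that

$$x_Q-x_{P_0}=-\frac{(Q-P_0)\phi_1}{P_0\partial_x\phi_1}+O(\delta^2).$$

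Since $P_0\partial_x\phi_3=1/x_{P_0}$, we obtain $F(Q)=F(P_0)+(Q-P_0)\chi+O(\delta^2)$, where

$$\chi=\phi_2+\phi_3-r+(P_0\phi_2-1)w-\frac{P_0\partial_x\phi_2}{P_0\partial_x\phi_1}\,\phi_1.$$

The numbers $x_{P_0}$, $P_0\phi_2$ and the last ratio all equal $1+O(\gamma)$. Up to $O(\gamma(1+w)^2)$, we have $\phi_1=\phi_3=wr$ and $\phi_2=r$. The leading terms cancel, so $|\chi|\le C\gamma(1+w)^2$.

By (A3), $p\,\mathbb E\delta^2\le Cp/n$, and $p(Q-P_0)\chi$ has second moment at most $Cp^4/n^3$. Multiply by $-n_k/(2n)$, sum over groups, and apply Markov's inequality to the average over $b$. This gives the first error bound.

Under (R2) with $r\equiv1$, the linear terms $(Q-P_0)\chi$ are centred and independent across $b$, given the labels. Their average therefore gains a factor $B^{-1/2}$, which gives the second bound. □

**Proof of Proposition 1.** By (D3), we may compute the fits from the true labels. With probability tending to one, $\|X_i-\mu_{\ell_i}\|^2\le Cp\log n$ for all $i$. On the events in the preceding proof, $\|\hat\mu_k-\mu_k\|=o(1)$ and $\hat\pi_k\ge c$. Since $V\preceq(\max_i\tilde w_i)R/N$, the eigenvalues of $\hat\Sigma_k$ lie in $[c,C\log n]$.

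The score of a point in its own cluster is thus at least $-Cp\log n$. By (D2), its score in any other cluster is at most $Cp-cp(\log n)^2$. So the hard score equals the labelled score, and by (1) the smooth score differs from it by $o(1/n)$. The same holds at $\theta_0$. Lemma A2 gives (4).

The implicit function theorem shows that $m$ is smooth on an interval $[0,\gamma_0]$. Both $\gamma_0$ and the bound on each derivative depend only on $M$. With $\alpha_j=v_j\rho_j$, expansion of (2) gives

$$m=1+\alpha_2\gamma+(2\alpha_2^2-\alpha_3)\gamma^2+O(\gamma^3).$$

The expectation in (3) is $m-\gamma\rho_2m^2+\gamma^2v_2\rho_3m^3+O(\gamma^3)$. Moreover,

$$\frac1\gamma\int_0^\gamma\log m=\tfrac12\alpha_2\gamma+\big(\tfrac12\alpha_2^2-\tfrac13\alpha_3\big)\gamma^2+O(\gamma^3).$$

Substitution yields (5). □

**Lemma A3.** *Fix $\lambda>0$. Let $\bar c_1,\bar c_2$ be the averages of (5) over any $\omega_1,\dots,\omega_B\in\mathcal W$. For $0<\gamma\le1/8$,*

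$$\max_{\rho\in\mathcal R}|\bar c_1\gamma+\lambda\bar c_2\gamma^2|\ge c\gamma^2,$$

*where $c>0$ depends only on $\lambda$.*

**Proof.** After division by $\gamma^2$, the expression is $x_1\rho_2+x_2\rho_2^2+x_3\rho_3$. Here $x$ does not depend on $\rho$, and

$$x_1=\frac{\bar v_2-2}{2\gamma},\qquad x_2=\lambda\,\overline{v_2(\tfrac32v_2-2)}.$$

Convexity gives $v(\frac32v-2)\ge2+4(v-2)$, so $x_2\ge\lambda(2+8\gamma x_1)$. Hence $|x_1|\ge1$ or $x_2\ge\lambda$.

The vectors $(\rho_2,\rho_2^2,\rho_3)$ of the three laws are

$$(1,1,1),\qquad\big(\tfrac54,\tfrac{25}{16},\tfrac74\big),\qquad\big(\tfrac54,\tfrac{25}{16},\tfrac{31}{16}\big).$$

They are linearly independent, so one of their inner products with $x$ has absolute value at least $c\|x\|$. □

**Proof of Proposition 2.** Proposition 1 gives, uniformly in $b$,

$$\beta_b=\frac{Kc_1}2\,\frac{p^2}n+\frac12\Big(c_2\sum_k\pi_k^{-1}+o_P(1)\Big)\frac{p^3}{n^2}. \tag{A5}$$

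Considering $p\le n^{2/3}$ and $p>n^{2/3}$ separately, we also have

$$p^2/n^{3/2}\le\sqrt{p/n}+n^{-1/6}p^3/n^2. \tag{A6}$$

Under (R1), $v_2=2$ and $v_3=5$, so $c_1=0$ and $c_2=2\rho_2^2-\frac43\rho_3$. This proves (i) for the mean. In this scheme $\beta_b$ does not depend on $b$. By Markov's inequality, the empirical $\alpha/2$-quantile of the $e_b$ is bounded in absolute value by a constant times $B^{-1}\sum_b|e_b|$. This proves (i) for $\widetilde L_n$.

For (ii), average (A5) over $b$ and apply Lemma A3 with $\gamma=p/n$ and $\lambda=K^{-1}\sum_k\pi_k^{-1}$. By (A6), the remaining error is $o_P(p^3/n^2)$. □

**Proof of Proposition 3.** We use two classical facts.

*Stieltjes representation* ([14, Corollary 7.4], after a shift and a change of variable). Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,-\epsilon]$ and positive on $(-\epsilon,\infty)$. Suppose $f(0)=1$ and $\operatorname{Im}f\le0$ in the upper half-plane. Then $f(u)=\int(1+ut)^{-1}d\tau(t)$ for a probability law $\tau$ on $[0,1/\epsilon]$.

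*Briot–Bouquet theorem* [15, Section 11.1]. Let $F$ be holomorphic near $(0,1)$, with $F(0,1)=0$ and $\partial_gF(0,1)$ not a positive integer. Then $ug'=F(u,g)$ has a holomorphic solution near zero with $g(0)=1$.

*Step 1: the differential equation.* Take $r\equiv1$. For a law $\omega$ of mean one, put

$$g(u)=\int\frac{w\,d\omega}{1+uw},\qquad\eta(u)=\int\frac{d\omega}{1+uw}=1-ug(u),\qquad h(u)=1+u-\log g(u).$$

With $u=\gamma m$, equation (2) reads $\gamma=1-\eta(u)$, and $m=1/g(u)$. The expectation in (3) equals $(1-\gamma)m$. Therefore

$$\frac d{d\gamma}(\gamma\Psi)=(1-\gamma)\frac{du}{d\gamma}-h(u).$$

Thus $\Psi\equiv0$ exactly when $\eta'=-\eta/h$, which is (6).

*Step 2: a map on probability laws.* Let $\omega$ have mean one and compact support. In the upper half-plane, $\operatorname{Im}g<0$ and hence $\operatorname{Im}h>0$. Also $h(0)=1$, and $h(u)\ge1+u$ for $u\ge0$. The Stieltjes representation gives

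$$\frac1{h(u)}=\int\frac{d\tau(t)}{1+ut}.$$

Since $u/h(u)\le1$, letting $u\to\infty$ shows that $\int t^{-1}d\tau\le1$. Define

$$\tilde\eta(u)=\exp\Big(-\int_0^u\frac{dz}{h(z)}\Big)=\exp\Big(-\int\log(1+ut)\,\frac{d\tau(t)}t\Big).$$

This is the Markov–Krein transform, familiar from Dirichlet means [12]. Because $\int t^{-1}d\tau\le1$, the argument of $\tilde\eta$ lies in $(-\pi,0)$ in the upper half-plane. A second use of the representation gives $\tilde\eta(u)=\int(1+uw)^{-1}d\tilde\omega$ for a compactly supported probability law $\tilde\omega$. Its mean is $1/h(0)=1$.

*Step 3: a fixed point.* The coefficient of $(-u)^{k-1}$ in $1/h$ is $v_k$ plus a polynomial in lower moments. Hence, for $k\ge2$,

$$\tilde v_k=v_k/k+U_k(v_2,\dots,v_{k-1}),$$

for fixed polynomials $U_k$. Iterate the map $\omega\mapsto\tilde\omega$ from $\delta_1$. By induction on $k$, the $k$-th moments converge to numbers $v_k^\star$. These form the unique solution of the triangular system $v_k=v_k/k+U_k$.

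Equation (6) has the form $ug'=F(u,g)$, with

$$F(u,g)=\frac{1-ug}{1+u-\log g}-g,\qquad F(0,1)=\partial_gF(0,1)=0.$$

It therefore has a holomorphic solution. The coefficients of that solution satisfy the same triangular system, so $v_k^\star\le CL^k$ for some $L$. By the method of moments, the iterates converge to a law $\omega^\star$ on $[0,L]$ with these moments.

Its transform solves (6) near zero, and hence on $(0,\infty)$ by analytic continuation. Since $h(u)\le1+u+\log(1+Lu)$, we have $\int_0^\infty du/h=\infty$. Thus $\omega^\star(\{0\})=\eta(\infty)=0$, and Step 1 gives $\Psi=0$ on all of $(0,1)$.

Comparing coefficients in (6) gives, successively,

$$v_2-1=1,\qquad2v_3-10=2,\qquad3v_4-182/3=6.$$

These are the stated moments.

*Step 4: other laws.* A compactly supported law is determined by its moments, so $j$ exists. By (2), the coefficient of $\gamma^j$ in both $m$ and $\log m$ is $(-1)^{j+1}v_{j+1}$ plus a polynomial in lower moments. Since

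$$\Psi=(1-\gamma)m-1-\gamma^{-1}\int_0^\gamma\log m,$$

the corresponding coefficient of $\Psi$ is $(-1)^{j+1}\frac j{j+1}v_{j+1}$ plus such a polynomial. All coefficients vanish for $\omega^\star$. Subtraction gives (7). □

**Proof of Proposition 4.** The bounded determinant ratios give $\operatorname{Var}\mathrm{qs}(X,\theta_{0,\ell})\le Cp$. The hard score exceeds this labelled score by at most $C+\|Z\|^2/2$. By (D2), the excess vanishes unless $\|Z\|^2\ge cp(\log n)^3$, so its second moment is $o(1)$.

Together with (1), this gives $\operatorname{Var}s(X,\theta_0)\le Cp$. Hence $S_n(\theta_0)-S(\theta_0)=O_P(\sqrt{p/n})$. Since $B\ge n$, the second error bound of Proposition 1 is also $O_P(\sqrt{p/n})$. Both claims follow by inserting Proposition 3 into (4). □

**Proof of Proposition 5.** Let $Y_i\in\mathbb R^{p-1}$ consist of the last $p-1$ coordinates of $X_i$. Use the labels $\varepsilon_i$ when $\Delta\ge n$, and $\operatorname{sign}X_{i1}$ when $\Delta=0$. In both cases they are fair signs, independent of $(r_i,Y_i)$. With probability tending to one, they are the labels returned by Method 2.

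*Step 1: removing the first coordinate.* Put $y_i=X_{i1}/\sqrt{1+\Delta^2}$ for Method 1, and $y_i=X_{i1}-\varepsilon_i\Delta$ for Method 2. Within each group of the method, the $y_i$ are i.i.d. and uniformly sub-Gaussian, with variance bounded below.

By (A2) and Bernstein's inequality, with high probability their weighted mean $\hat y$ is bounded and their weighted variance lies in $[c,C]$. Likewise, the averages of $y_i^2$ and $\tilde w_i^2y_i^2$ are bounded.

The weighted covariance of $y$ and $Y$ is then conditionally a centred Gaussian vector with covariance at most $CI/n$. Its norm is $o(1)$ with high probability. The fitted covariance of $Y$ has smallest eigenvalue at least $c$, as in Lemma A2. So the weighted regression of $y$ on $Y$ has slope $\hat\zeta$ with $\|\hat\zeta\|=o(1)$, and residual variance $\hat\sigma^2\in[c,C]$.

The Schur complement formula gives

$$\mathrm{qs}\big((y,Y),\hat\theta_k\big)=\mathrm{qs}(Y,\hat\theta_k^Y)-\log\hat\sigma-\frac{\big(y-\hat y-\hat\zeta^\top(Y-\nu)\big)^2}{2\hat\sigma^2}, \tag{A7}$$

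where $\hat\theta_k^Y$ is the triplet fitted to $Y$ alone. The last two terms have bounded group average, since $\|R\|\le CN$.

Apply Lemma A2, (A5) and (A6) to $Y$, and put $\gamma=(p-1)/n$. The labelled score of Method $K\in\{1,2\}$ is

$$T_K^{(b)}=-\frac1{2n}\sum_i\|Y_i\|^2-\frac{\mathbb 1\{K=1\}}2\log(1+\Delta^2)-\frac{p-1}2\big(Kc_1\gamma+K^2c_2\gamma^2\big)+e_{K,b}, \tag{A8}$$

where $B^{-1}\sum_b|e_{K,b}|=O_P(1)+o_P(p^3/n^2)$.

For Method 1, the labelled and actual scores coincide. For Method 2 with $\Delta\ge n$, they agree up to $o(1)$, as in Proposition 1. For Method 2 with $\Delta=0$, the actual score is at least the labelled score minus one, by (1).

*Step 2: parts (i) and (iii).* In (i), $c_1=0$ and $c_2=2/3$. Under either ranking, the advantage of Method 2 is therefore

$$\kappa\log n-(1+o_P(1))p^3/n^2+O_P(1).$$

This proves (i).

For (iii), choose $\rho$ by Lemma A3 with $\lambda=3$. If $\bar c_1\gamma+3\bar c_2\gamma^2\ge c\gamma^2$, take $\Delta=n$. Then (A8) shows that Method 1 wins, because $p^3/n^2\gg\log n$. If the expression is at most $-c\gamma^2$, take $\Delta=0$, and Method 2 wins.

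*Step 3: part (ii).* Let $\Gamma_b\ge0$ be the hard score minus the labelled score of Method 2. We show that, for each $b$,

$$P\{\Gamma_b\ge cp/\sqrt n\}\to1. \tag{A9}$$

Let $V_\pm$ and $\hat\Sigma_\pm=V_\pm-\nu_\pm\nu_\pm^\top$ be the fitted second-moment and covariance matrices of $Y$ in the two groups. Condition on the weights and labels, and work on (A2).

For a unit vector $z$, Bernstein's inequality gives $P\{z^\top V_\pm z>2\}\le e^{-cn/\log n}$. A $1/4$-net of the sphere has at most $9^p$ points. Since $p=o(n^{3/4})$, we get $\|V_\pm\|\le4$ with probability tending to one.

Next, $V_+-V_-=\sum_it_iY_iY_i^\top$ with $\sum_it_i^2\ge1/n$. Each off-diagonal entry has second moment $\sum_it_i^2$ and fourth moment at most $C(\sum_it_i^2)^2$. Entries with disjoint index pairs are independent. The sum of squared off-diagonal entries thus has relative variance $O(1/p)$.

It follows that $\|V_+-V_-\|_F\ge cp/\sqrt n$ with probability tending to one. As $\|\nu_\pm\|=o_P(1)$, with probability tending to one,

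$$\|\hat\Sigma_+^{-1}-\hat\Sigma_-^{-1}\|_F\ge\tfrac1{16}\|\hat\Sigma_+-\hat\Sigma_-\|_F\ge cp/\sqrt n.$$

Now condition only on the weights and on the observations of positive weight. These determine the fit. With probability tending to one, at least $n/4$ observations have weight zero, and they are conditionally i.i.d. standard Gaussian.

For such an observation $(y,Y)$, put $D=\mathrm{qs}(Y,\hat\theta_+^Y)-\mathrm{qs}(Y,\hat\theta_-^Y)$. This is a Gaussian polynomial of degree two, and

$$\mathbb ED^2\ge\operatorname{Var}D\ge\tfrac12\|\hat\Sigma_+^{-1}-\hat\Sigma_-^{-1}\|_F^2\ge cp^2/n.$$

Gaussian hypercontractivity gives $\|D\|_{L^4}\le3\|D\|_{L^2}$. Hölder's inequality then gives $\mathbb E|D|\ge\|D\|_{L^2}/9$.

By (A7), the hard score of this observation exceeds its labelled score by $(-\operatorname{sign}(y)D+\xi)_+$, where $\mathbb E\xi^2\le C$. The sign of $y$ is independent of $D$. So this excess has mean at least $\frac12\mathbb E|D|-C$, and second moment at most $C(\mathbb ED^2+1)$. Chebyshev's inequality over the zero-weight observations proves (A9).

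The replicates are identically distributed, so the fraction satisfying the bound in (A9) tends to one in probability. The others have $\Gamma_b\ge0$. By (A8), the labelled score of Method 2 falls short of that of Method 1 by only $O_P(1+p^3/n^2)$, in the mean and in any fixed quantile. This is $o_P(p/\sqrt n)$ in the stated range. In view of (1), Method 2 wins for both scores and both rankings. □
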